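# Exponential Accuracy at Fixed Order for Sigma-Delta Quantization of Harmonic and Sobolev Self-Dual Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Krahmer, Saab, and Ward obtained root-exponential accuracy in the oversampling rate $\lambda=N/d$ for Sigma-Delta quantization of harmonic and Sobolev self-dual frames in $\mathbb R^d$. Their argument applies equally to the filters of Güntürk and to those of Deift, Güntürk, and Krahmer. We show that the two families differ in what can be recovered from their output. For the second family, a single scheme of fixed order proportional to $d$, decoded linearly with the $H$-dual in place of the Sobolev dual, has error $O(e^{-c\lambda/d})$ for both frames once $\lambda$ is large in terms of $d$. The reason is that the transfer function of order $r$ has at least $cr$ zeros in the open unit disk for all large $r$. The constants are not explicit. For Güntürk's one-bit schemes of order at least two, there are no such zeros, and no choice of order, bounded frame, or decoder gives exponential accuracy.

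## I. Introduction

In frame quantization, a vector $x\in\mathbb R^d$ is observed through $N>d$ coefficients $y=Ex$. These are replaced by a word $q$ over a finite alphabet $\mathcal A$, from which $x$ is to be estimated. There are only $|\mathcal A|^N$ words, so by comparison of volumes the worst-case error on a ball of radius $\mu$ is at least $\mu|\mathcal A|^{-\lambda}$, where $\lambda=N/d$. Exponential decay in $\lambda$ is therefore the most one can ask for. This paper asks whether the standard coarse Sigma-Delta ($\Sigma\Delta$) schemes can deliver it.

### A. $\Sigma\Delta$ quantization of finite frame expansions

For bandlimited functions, Güntürk [1] achieved exponential accuracy with sparse feedback filters supported on the integers $1+\sigma j^2$, by letting the order $r$ grow with $\lambda$. Deift, Güntürk, and Krahmer [2] improved the exponent by moving the support to rounded Chebyshev points. We call these the *quadratic filters* and the *Chebyshev filters*.

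The study of finite frames began with Benedetto, Powell, and Yılmaz [3]. Blum et al. [4] introduced Sobolev duals and obtained errors $O(\lambda^{-r})$ at order $r$. Krahmer, Saab, and Ward [5] combined these duals with the filters of [1] or [2] and optimized $r$ as a function of $\lambda$. They obtained errors $O(e^{-c\sqrt\lambda})$ for harmonic frames and for their Sobolev self-dual frames, and their experiments showed the same rate. Root-exponential bounds for sub-Gaussian frames followed in [6].

### B. Exponential accuracy by other means

Iwen and Saab [7] compress the $\Sigma\Delta$ output, which makes the error exponentially small in the number of stored bits, though not in $N$. Chou and Güntürk [8], [9] obtain near-optimal exponential decay in $\lambda$ for Gaussian and Fourier frames, among others. They replace $\Sigma\Delta$ by a quantizer built from beta encoders [10]. See [11] for a survey. To our knowledge, the published bounds for the schemes of [1], [2] on finite frames, with $d$ fixed, are polynomial at fixed order and root-exponential at optimized order.

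### C. Zeros of the transfer function

A beta encoder is exponentially accurate because its transfer function $1-\beta z$ vanishes inside the unit disk. Engineers have inserted such zeros deliberately to make modulators chaotic [12]. The filters of [1], [2] were designed only to have a zero of order $r$ at $z=1$.

We show that the Chebyshev filters of large order nevertheless have at least $cr$ zeros inside the disk (Theorem 7). Consequently, one unmodified scheme from [2], of order proportional to $d$ and independent of $N$, is exponentially accurate for both frames of [5] when decoded with a suitable dual frame (Theorem 10).

The one-bit quadratic filters have no zeros in the disk. For these we prove lower bounds that hold for the ideal quantizer, all frames in the unit ball, and all decoders (Theorem 15). At any fixed order $r\ge2$ the error is at least $e^{-C\sqrt{N\log N}}$, and no choice of orders $r(N)\ge2$ makes it decay exponentially.

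**Remark 1.** Our upper bounds do not use Sobolev duals, so they are consistent with the experiments in [5]. The order at which our proof produces zeros is not explicit and should be expected to be very large. The exponent is smaller than those in [8], [9], and we claim no robustness to noise or to inexact filter coefficients.

### D. Organization of the paper

Section II introduces the frames and schemes and explains how zeros lead to error bounds. Section III finds the zeros of the Chebyshev filters. Section IV deduces exponential accuracy. Section V proves the lower bounds for the quadratic filters.

## II. Preliminaries

### A. Finite frames

A frame is a matrix $E\in\mathbb R^{N\times d}$ of rank $d$, and a dual frame is a left inverse of $E$. Throughout, $N>d$ and the rows of $E$ have Euclidean norm at most $1$.

The $n$-th row of the *harmonic frame* consists of the numbers $\sqrt{2/d}\cos(2\pi kn/N)$ and $\sqrt{2/d}\sin(2\pi kn/N)$ for $1\le k\le d/2$, together with $1/\sqrt d$ if $d$ is odd.

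Let $D$ be the $N\times N$ matrix with $1$ on the diagonal, $-1$ on the subdiagonal, and zeros elsewhere. The columns of the *Sobolev self-dual frame* of order $r$ are the left singular vectors of $D^r$ for its $d$ smallest singular values. For fixed $d$ and $r$, these singular values are $O(N^{-r})$ [5, Theorem 8].

### B. Minimally supported filters

Let $\mathcal A=\{\pm(k-\frac12)\delta:1\le k\le K\}$, and let $Q$ round to the nearest element of $\mathcal A$, with a fixed rule for ties. Given a filter $h=(h_k)_{k\ge1}$, the $\Sigma\Delta$ scheme computes
$$q_n=Q\big((h*v)_n+y_n\big),\qquad v_n=(h*v)_n+y_n-q_n,\tag{1}$$
with $v_n=0$ for $n\le0$. If $\|h\|_1\le\gamma$, $\|y\|_\infty\le\mu$, and $\gamma\le2K-2\mu/\delta$, then $\|v\|_\infty\le\delta/2$ by induction.

The *transfer function* is $H(z)=1-\sum_kh_kz^k$. We also write $H$ for the corresponding $N\times N$ lower triangular Toeplitz matrix, so that $y-q=Hv$.

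Given integers $1\le t_0<\dots<t_{r-1}$, the minimally supported filter of order $r$ is defined by
$$H(z)=1-\sum_{j=0}^{r-1}\omega_jz^{t_j},\qquad \omega_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}.\tag{2}$$
This polynomial is divisible by $(1-z)^r$ [1].

The *quadratic filters* have $t_j=1+\sigma j^2$ for a positive integer $\sigma$. They satisfy $\|h\|_1\le\cosh(\pi/\sqrt\sigma)$ [1]. This bound is less than $2$, as one-bit quantization requires, exactly when $\sigma\ge6$.

The *Chebyshev filters* have a parameter $\gamma>1$. For $r\ge2$, let $\beta>0$ solve $\cosh((2r-1)\beta)=\gamma\cosh\beta$, and put
$$\theta_j=\frac{j\pi}r,\qquad \tau(\theta)=\sin^2\frac\theta2,\qquad x_j=1+\frac{\tau(\theta_j)}{\sinh^2\beta}.$$
The support is
$$t_0=1,\qquad t_j=\lceil t_{j-1}x_j/x_{j-1}\rceil\quad(1\le j<r).\tag{3}$$
These filters satisfy $\|h\|_1\le\gamma$ [2, Theorem 4.1 and Corollary 3.3]. They are the filters behind [5, Proposition 2].

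### C. Reconstruction with the $H$-dual

The $H$-dual of $E$, introduced in [13], is
$$F_H=(H^{-1}E)^\dagger H^{-1}.$$
The Sobolev dual is given by the same formula with $D^r$ in place of $H$, so it uses only the factor $(1-z)^r$ of the transfer function. The next lemma adapts the principle behind beta duals [8]. For $y\in\mathbb R^N$, write $\hat y(z)=\sum_{n=1}^Ny_nz^{n-1}$.

**Lemma 2.** *Let $\|h\|_1\le\gamma$, and let $\zeta_1,\dots,\zeta_d$ be zeros of $H$ with $|\zeta_j|\le\varrho<1$. Suppose that, for some $\alpha>0$,*
$$\max_j|\widehat{Ex}(\zeta_j)|\ge\alpha\|x\|_2\qquad\text{for all }x\in\mathbb R^d.\tag{4}$$
*If $Ex-q=Hv$ with $\|v\|_\infty\le\delta/2$, then*
$$\|x-F_Hq\|_2\le\frac{\delta\gamma\sqrt N}{2\alpha(1-\varrho)}\,\varrho^N.$$

*Proof:* For any $x$, put $w=H^{-1}Ex$. Then
$$H(z)\hat w(z)=\widehat{Ex}(z)+\sum_{n>N}\epsilon_nz^{n-1},\qquad|\epsilon_n|\le\gamma\|w\|_\infty.$$
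Evaluating at the $\zeta_j$ gives $\alpha\|x\|_2\le\gamma\|w\|_2\,\varrho^N/(1-\varrho)$. Hence $\|(H^{-1}E)^\dagger\|_{2\to2}\le\gamma\varrho^N/(\alpha(1-\varrho))$. The lemma follows because $x-F_Hq=(H^{-1}E)^\dagger v$. ■

## III. Zeros of the Chebyshev filters

Fix $\gamma>1$. In this section, implied constants depend only on $\gamma$ unless we say otherwise.

Near the unit circle, (2) is an oscillatory sum. The gaps $t_{j+1}-t_j$ are largest in the middle of the support, so at certain frequencies two stationary points nearly merge there. On the circle, their contributions are larger than that of the first stationary point. Further inside the disk they are damped more strongly, and this change of dominance forces zeros.

### A. Regularity of the filter

We first control the effect of the rounding in (3).

**Proposition 3.** *There are numbers $A\asymp r^2$ and $\Lambda>0$ with the following properties.*

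(i) *We have $t_j=A\tau(\theta_j)+\eta_j$, where $|\eta_j|\lesssim r$ and $|\eta_{j+1}-\eta_j|\lesssim1$. Moreover, $t_j\asymp(j+1)^2$ and $t_{j+1}-t_j\asymp\min(j+1,r-j)$.*

(ii) *Write $\omega_j=(-1)^j\Lambda b_j$ and fix $0<\epsilon<1/2$. For $j\ge\epsilon r$,*
$$0<b_j\lesssim_\epsilon1,\qquad|b_{j+1}-b_j|\lesssim_\epsilon\frac{\log r}{r-j}.$$
*If also $j\le(1-\epsilon)r$, then $b_j\gtrsim_\epsilon1$.*

*Proof:* The equation for $\beta$ gives $(2r-2)\beta\le\cosh^{-1}\gamma\le(2r-1)\beta$. Thus $\sinh\beta\asymp1/r$ and $x_j\asymp(j+1)^2$. The identity $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ gives
$$|x_l-x_j|\asymp|l-j|\min(l+j,\,2r-l-j).\tag{5}$$

Put $\rho_j=t_j/x_j$ and $\rho=\rho_{r-1}$. By (3), $0\le\rho_j-\rho_{j-1}<1/x_j$. Therefore $1\le\rho_j\le\rho\lesssim1$ and $\rho-\rho_j\lesssim1/(j+1)$. Set $A=\rho/\sinh^2\beta$, so that $\eta_j=t_j-\rho x_j+\rho$. Then $\eta_0=1$ and
$$\eta_j-\eta_{j-1}=(\rho_{j-1}-\rho)(x_j-x_{j-1})+(\rho_j-\rho_{j-1})x_j=O(1).$$
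For $l\ne j$, let $\kappa_{lj}=(t_l-t_j)/(x_l-x_j)$. Monotonicity of $\rho_j$, the last estimate, and (5) give
$$\kappa_{lj}\ge\max(\rho_l,\rho_j),\qquad|\kappa_{lj}-\rho|\lesssim\frac1{\min(l+j,\,2r-l-j)}.\tag{6}$$
In particular $\kappa_{lj}\asymp1$, and (i) follows.

The points $x_0,\dots,x_r$ are an affine image of the zeros of $(1-z^2)U_{r-1}(z)$, where $U_{r-1}$ is the Chebyshev polynomial of the second kind. The derivative of this product is $\pm r$ at each interior zero. Removing the point $x_r$, we see that $\prod_{l<r,\,l\ne j}|x_l-x_j|^{-1}$ is proportional to $x_r-x_j$ for $1\le j<r$. So, for a suitable $\Lambda$,
$$b_j=\frac A{t_j}\cos^2\frac{\theta_j}2\;W_j,\qquad W_j=\prod_{l<r,\ l\ne j}\frac\rho{\kappa_{lj}}.$$

Let $m_j=\min(j,r-j)$. By (6), $e^{-Cr/m_j}\le W_j\le e^{Cr/j}$, which gives the upper and lower bounds on $b_j$. For $l\ne j,j+1$, (5) and (6) give
$$|\kappa_{l,j+1}-\kappa_{lj}|=\frac{|\kappa_{j,j+1}-\kappa_{lj}|\,(x_{j+1}-x_j)}{|x_{j+1}-x_l|}\lesssim\frac1{m_j|l-j-1|}.$$
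The remaining factor $\rho/\kappa_{j,j+1}$ is common to $W_j$ and $W_{j+1}$. Hence $|\log W_{j+1}-\log W_j|\lesssim(\log r)/m_j$. For $j\ge\epsilon r$ we have $m_j\ge\epsilon(r-j)$, and the other factors of $b_j$ are bounded with increments $O_\epsilon(1/r)$. This proves (ii). ■

### B. The initial segment

Proposition 3(ii) does not cover the first weights. We bound their total contribution by a contour integral.

**Proposition 4.** *There is $\epsilon\in(0,1/20)$, depending only on $\gamma$, such that for all large $r$ and $J=\lceil\epsilon r\rceil$,*
$$\Big|1-\sum_{j\le J}\omega_je^{-st_j}\Big|\lesssim\Lambda\qquad\text{whenever }\operatorname{Re}s\ge0,\ |s|\le9r/A.$$

*Proof:* Let $P(t)=t\prod_j(1-t/t_j)$ and $T=(t_J+t_{J+1})/2$. Since $P'(0)=1$ and $P'(t_j)=-1/\omega_j$, the expression to be bounded is
$$\frac1{2\pi i}\oint_{|t|=T}\frac{e^{-st}}{P(t)}\,dt.$$

Let $t=Te^{i\psi}$ with $|\psi|\le\pi$. For every $j$ we have $|t-t_j|\ge|T-t_j|$. If $0\le T-t_j\le T|\psi|/10$, then $|t-t_j|\ge2|T-t_j|$. The gaps up to $t_{J+1}$ are $O(\sqrt T)$, so at least $c\sqrt T|\psi|-1$ indices satisfy this condition. Hence
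$$|P(t)|\ge\tfrac12|P(T)|\,e^{c'\sqrt T|\psi|},$$
where $c'>0$ is independent of $\epsilon$.

Also $|e^{-st}|\le e^{|s|T|\psi|}$, and $|s|\sqrt T\lesssim\epsilon$ for large $r$. Fix $\epsilon$ so small that $|s|\sqrt T\le c'/2$. The integral is then $O(\sqrt T/|P(T)|)$.

Finally, write $P(t)=(t-t_J)(t-t_{J+1})R(t)$. The zeros of $R$ are real and lie outside $[t_J,t_{J+1}]$, so $\log|R|$ is concave on this interval. Comparing $|R(T)|$ with the endpoint values gives
$$|P(T)|\ge\frac{t_{J+1}-t_J}{4\max(|\omega_J|,|\omega_{J+1}|)}\gtrsim\frac{\sqrt T}\Lambda.\qquad■$$

### C. Stationary phase

For $3<\Omega\le4$, let $\vartheta_1<\dots<\vartheta_4$ be the points of $(0,\pi)$ at which $\Omega\sin\vartheta$ is an odd integer. The corresponding integers are $(k_1,k_2,k_3,k_4)=(1,3,3,1)$, and $0.08<\vartheta_\nu/\pi<0.92$.

**Proposition 5.** *For large $r$ there are complex numbers $c_\nu=c_\nu(r,\Omega)$ with $|c_\nu|\asymp(\Omega^2-k_\nu^2)^{-1/4}$ such that, as $r\to\infty$,*
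$$\frac{H\big(e^{-(\xi+2i\Omega r)/A}\big)}{\Lambda\sqrt r}=\sum_{\nu=1}^4c_\nu e^{-\tau(\vartheta_\nu)\xi}+o(1).\tag{7}$$
*The error is uniform for $\Omega$ in compact subsets of $(3,4]$ and $\xi$ in bounded subsets of $\{\operatorname{Re}\xi\ge0\}$.*

*Proof:* The constants in the error terms below may depend on these two sets. Let $s=(\xi+2i\Omega r)/A$. For odd $k$, put $\Phi_k(u)=\pi ku+\Omega r\cos(\pi u/r)$. At integers $j$, the value $e^{i\Phi_k(j)}$ does not depend on $k$. By Propositions 3 and 4,
$$\frac{H(e^{-s})}\Lambda=-e^{-i\Omega r}\sum_{J<j<r}B_je^{i\Phi_1(j)}+O(1),\qquad B_j=b_je^{-\xi\tau(\theta_j)-s\eta_j}.$$
Since $|s|=O(1/r)$, the sequence $B_j$ is bounded and has increments $O((\log r)/(r-j))$. Its total variation is $O(\log^2r)$.

Let $u_\nu=r\vartheta_\nu/\pi$, and consider the four blocks $|u-u_\nu|\le r^{3/5}$. Outside them, $\Phi_1'/(2\pi)=(1-\Omega\sin(\pi u/r))/2$ has distance at least $cr^{-2/5}$ from $\mathbb Z$. It is monotone on either side of $r/2$.

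The Kusmin–Landau inequality [14, Theorem 2.1] states that $\sum e^{2\pi if(j)}=O(1/\epsilon')$ over any interval on which $f'$ is monotone and has distance at least $\epsilon'$ from $\mathbb Z$. With summation by parts, it shows that the terms outside the blocks contribute $O(r^{2/5}\log^2r)$.

On the $\nu$-th block we use the phase $\Phi=\Phi_{k_\nu}$. It satisfies
$$\Phi'(u_\nu)=0,\qquad|\Phi''(u_\nu)|=\frac{\pi^2}r\sqrt{\Omega^2-k_\nu^2},\qquad\Phi'''=O(r^{-2}).$$
Let $j_\nu=\lfloor u_\nu\rfloor$. We make four replacements.

1. Replacing $B_j$ by $B_{j_\nu}$ costs $O(r^{1/5}\log r)$.
2. Replacing the sum by an integral costs $O(1+\int|\Phi'|)=O(r^{1/5})$.
3. Replacing $\Phi$ by its quadratic Taylor polynomial at $u_\nu$ costs $O(r^{12/5-2})=O(r^{2/5})$.
4. Extending the resulting Fresnel integral to $\mathbb R$ costs $O(r/r^{3/5})=O(r^{2/5})$.

The full Fresnel integral is independent of $\xi$ and has modulus $\sqrt{2r/\pi}\,(\Omega^2-k_\nu^2)^{-1/4}$. Finally,
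$$B_{j_\nu}=b_{j_\nu}e^{-2i\Omega r\eta_{j_\nu}/A}e^{-\tau(\vartheta_\nu)\xi}+O(1/r),$$
and $b_{j_\nu}\asymp1$ with constants depending only on $\gamma$. All errors are $o(\sqrt r)$, which proves (7). ■

### D. Zeros inside the disk

The following is a form of Carathéodory's coefficient inequality.

**Lemma 6.** *Let $f(\xi)=\sum_{\nu=1}^4c_\nu e^{-\tau_\nu\xi}$, where $\tau_1<\dots<\tau_4$ and $c_1c_2\ne0$. Put $M=\sum_\nu|c_\nu/c_1|$. If $f$ has no zeros with $\operatorname{Re}\xi>0$, then $|c_2/c_1|\le2\log M$.*

*Proof:* Let $L$ be the analytic logarithm of $e^{\tau_1\xi}f/c_1$ that tends to $0$ as $\operatorname{Re}\xi\to\infty$. Then $\operatorname{Re}L\le\log M$, so $\phi=L/(2\log M-L)$ satisfies $|\phi|\le1$. The function $e^{(\tau_2-\tau_1)\xi}\phi(\xi)$ tends uniformly to $c_2/(2c_1\log M)$ as $\operatorname{Re}\xi\to\infty$. It is therefore bounded in the half-plane, and its modulus has upper limit at most $1$ at the imaginary axis. By the Phragmén–Lindelöf principle it is bounded by $1$. ■

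We can now prove the main result of this section.

**Theorem 7.** *For every $\gamma>1$ there are $C_1,C_2>0$ with the following property. For $r\ge C_1$, the transfer function of the Chebyshev filter of order $r$ has at least $C_2r$ zeros in the disk $|z|\le e^{-C_2/r^2}$, at mutual distances at least $C_2/r^2$.*

*Proof:* Put $G=(\Omega^2-9)^{-1/4}$. The coefficients in (7) satisfy $|c_2/c_1|\gtrsim G$ and $M\lesssim1+G$. We can therefore fix $\Omega_1\in(3,4]$ such that, for all large $r$,
$$|c_2/c_1|\ge1+2\log M\qquad(3<\Omega\le\Omega_1).\tag{8}$$
Let $I=[(3+\Omega_1)/2,\Omega_1]$. We claim that there is $R$ such that, for all $r\ge R$ and $\Omega\in I$, the left side of (7) has a zero in
$$\mathcal K_R=\{\xi:|\xi|\le R,\ \operatorname{Re}\xi\ge1/R\}.$$

Otherwise, for each $n$ there are $r\ge n$ and $\Omega\in I$ for which it has no zero in $\mathcal K_n$. Pass to a subsequence along which $\Omega$ and the $c_\nu$ converge. The functions in (7) then converge locally uniformly in the right half-plane to a sum as in Lemma 6, whose coefficients satisfy (8). By Hurwitz's theorem the limit has no zeros there. This contradicts Lemma 6 and proves the claim.

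Now let $2\Omega r$ run through an arithmetic progression of step $2R+1$ in $2rI$. We obtain $\gtrsim r$ zeros $e^{-s}$ of $H$ with $\operatorname{Re}s\ge1/(RA)$ and $|s|\lesssim1/r$. The imaginary parts of these values of $s$ differ by at least $1/A$. Since $A\asymp r^2$, the theorem follows. ■

## IV. Exponential accuracy

It remains to verify (4) for the two frames, with $\alpha$ only polynomially small in $N$.

### A. Harmonic frames

**Proposition 8.** *Let $\zeta_1,\dots,\zeta_d$ have moduli at most $\varrho<1$ and mutual distances at least $\Delta>0$. Then the harmonic frame satisfies (4) with*
$$\alpha=\frac{1-\varrho}{2d^2}\Big(\frac\Delta N\Big)^{d-1}.$$

*Proof:* Let $\|x\|_2=1$ and $y=Ex$. Then $y_n=\sum_{k=1}^da_ku_k^{n-1}$, where the $u_k$ are distinct $N$-th roots of unity. We have $\sum|a_k|^2=\|y\|_2^2/N=1/d$, so $|a_k|\ge1/d$ for some $k$. Summing geometric series gives
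$$\hat y(z)=\frac{(1-z^N)P(z)}{\prod_l(1-u_lz)},\qquad\deg P<d,$$
where
$$|P(\bar u_k)|=|a_k|\prod_{l\ne k}|u_k-u_l|\ge\frac1d\Big(\frac4N\Big)^{d-1}.$$
Lagrange interpolation gives $|P(\bar u_k)|\le d(2/\Delta)^{d-1}\max_j|P(\zeta_j)|$. Since $|\hat y(\zeta_j)|\ge(1-\varrho)2^{-d}|P(\zeta_j)|$, the result follows. ■

### B. Sobolev self-dual frames

Here we replace explicit formulas by a theorem of Gantmacher and Krein [15, Chapter II]. Suppose that a nonsingular matrix has positive entries and only nonnegative minors. Then every nonzero combination of the eigenvectors for its $d$ largest eigenvalues has at most $d-1$ sign changes.

**Proposition 9.** *Fix $r\ge d$ and distinct points $\zeta_1,\dots,\zeta_d$ in the open unit disk. For all large $N$, the Sobolev self-dual frame of order $r$ satisfies (4) with $\alpha=cN^{1/2-d}$, where $c>0$ is independent of $N$.*

*Proof:* In this proof, constants may depend on $d$, $r$, and the $\zeta_j$. Let $V$ be the range of $E$, and let $L=D^rD^{*r}$. The space $V$ is invariant under $L$, and $L$ has norm $O(N^{-2r})$ on $V$.

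All minors of the summation matrix $D^{-1}$ are nonnegative. By the Cauchy–Binet formula, the same holds for $L^{-1}$, whose entries are positive. So nonzero vectors in $V$ have at most $d-1$ sign changes.

Write $D^{*k}y=(D^*)^{k-r}D^{-r}Ly$. We have $\|D^{-1}\|_{2\to\infty}=\sqrt N$, and both $D^{-1}$ and its adjoint have norm $N$ on $\ell_\infty$. Therefore
$$\|D^{*k}y\|_\infty\lesssim N^{-k-1/2}\|y\|_2\qquad(y\in V,\ 0\le k\le r).\tag{9}$$

We claim that for large $N$, every $y\in V$ with $\|y\|_2=\sqrt N$ satisfies
$$\max_{0\le k<d}N^k|(D^{*k}y)_1|\gtrsim1.\tag{10}$$
Suppose instead that this maximum tends to zero along a sequence with $N\to\infty$. Regard the vectors $g_N=N^{2r}Ly\in V$ as piecewise linear functions of $n/N$. By (9) they are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly to some $g\in C[0,1]$.

Let $\mathcal Ig(t)=\int_0^tg$ and $\mathcal I^*g(t)=\int_t^1g$, and put $f=\mathcal I^{*r}\mathcal I^rg$. Convergence of Riemann sums shows that $N^kD^{*k}y$ converges uniformly to $(-1)^kf^{(k)}$ for $k\le r$. In particular, $\|f\|_{L^2}=1$. The derivative $f^{(k)}$ vanishes at $1$ for $k<r$. It vanishes at $0$ for $r\le k<2r$ and, by assumption, for $k<d$.

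By the mean value theorem, differentiating a nonzero function that vanishes at one endpoint does not decrease its number of sign changes. If it vanishes at both endpoints, differentiation adds at least one. Thus $g=(-1)^rf^{(2r)}$ has at least $d$ sign changes, and so does $g_N$ for large $N$. This contradiction proves (10).

Summing by parts $d$ times gives, with $u=z/(z-1)$,
$$\hat y(z)=\frac1{1-z}\sum_{k<d}(D^{*k}y)_1u^k+u^d\,\widehat{D^{*d}y}(z).$$
At the points $\zeta_j$ the last term is $O(N^{-d})$ by (9). The corresponding values of $u$ are distinct. By (10) and the invertibility of their Vandermonde matrix, the first term has modulus $\gtrsim N^{1-d}$ at one of the $\zeta_j$. Since $\|Ex\|_2=\|x\|_2$, the proposition follows. ■

### C. The error bounds

**Theorem 10.** *Let $0<\mu<\delta(K-\frac12)$ and $1<\gamma\le2K-2\mu/\delta$. There are positive constants $C_3,\dots,C_6$, depending only on $\gamma$, such that the following holds for all $d\ge1$ and $r\ge C_3d$. Let $\|x\|_2\le\mu$, and let $q$ be the output of (1) for the input $Ex$ and the Chebyshev filter of order $r$.*

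(i) *If $E$ is the harmonic frame, then for all $N>d$,*
$$\|x-F_Hq\|_2\le\delta\,(C_4Nr^2)^{d+2}e^{-C_2N/r^2}.$$

(ii) *If $E$ is the Sobolev self-dual frame of order $r$, then for all $N\ge N_0(d,r,\gamma)$,*
$$\|x-F_Hq\|_2\le C(d,r,\gamma)\,\delta N^de^{-C_2N/r^2}.$$

*In particular, the fixed order $r=\lceil C_3d\rceil$ gives*
$$\|x-F_Hq\|_2\le\delta e^{-C_5\lambda/d}.$$
*This holds for the harmonic frame when $\lambda\ge C_6d^2\log(2d)$, and for the Sobolev self-dual frame when $\lambda$ is large enough in terms of $d$ and $\gamma$.*

*Proof:* Take $C_3=\max(2,C_1,1/C_2)$. Theorem 7 supplies $d$ zeros with $\varrho=e^{-C_2/r^2}$ and $\Delta=C_2/r^2$. Since $\|Ex\|_\infty\le\mu$, we have $\|v\|_\infty\le\delta/2$. For the harmonic frame, Lemma 2 and Proposition 8 give
$$\|x-F_Hq\|_2\le\frac{\delta\gamma d^2\sqrt N}{(1-\varrho)^2}\Big(\frac N\Delta\Big)^{d-1}\varrho^N,\tag{11}$$
which implies (i). Lemma 2 and Proposition 9 give (ii).

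For $r=\lceil C_3d\rceil$ we have $N/r^2\asymp\lambda/d$. The factor $(C_4Nr^2)^{d+2}$ is at most $e^{C_2N/(2r^2)}$ once $N\ge C_6d^3\log(2d)$. The prefactor in (ii) is absorbed in the same way for large $N$. ■

**Remark 11.** If the support may be chosen freely, order four suffices for harmonic frames. Write (2) as $H=(1-z)^rg$. Expansion at $z=1$ gives
$$\sum_{g(\zeta)=0}\frac1{1-\zeta}=\frac{g'(1)}{g(1)}=\frac{\sum_jt_j}{r+1}-\frac r2.$$
There are $t_{r-1}-r$ terms, and those with $|\zeta|\ge1$ have real part at most $1/2$. So $H$ has a zero $\zeta$ in the open disk whenever $\sum_jt_j>(r+1)t_{r-1}/2$.

The support $\{1,48,60,72\}$ satisfies this condition, and it has $\|h\|_1=1+\frac{30}{47}+\frac{20}{71}<2$. Multiplying the support by $d$ gives the fourth-order one-bit filter $H(z^d)$, which vanishes at the $d$-th roots of $\zeta$. For $\mu\le\delta(1-\|h\|_1/2)$, (11) then bounds the error by $\delta e^{-c\lambda}$ when $\lambda\ge Cd\log(2d)$, with absolute constants.

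## V. Lower bounds for the quadratic filters

In this section $K=1$, $\sigma\ge6$ is an integer, and $H_r$ is the transfer function (2) with $t_j=1+\sigma j^2$. With $m=r-1$, its weights are
$$\omega_j^{(r)}=\frac{(-1)^j\epsilon_j\prod_{l<r,\,l\ne j}t_l}{\sigma^m(m-j)!\,(m+j)!},\qquad\epsilon_0=1,\quad\epsilon_j=2\ \ (j\ge1).\tag{12}$$
As $r\to\infty$, they converge to the weights $\omega_j^{(\infty)}$ of
$$H_\infty(z)=1-\kappa z\sum_{k\in\mathbb Z}\frac{(-1)^kz^{\sigma k^2}}{1+\sigma k^2},\qquad\kappa=\prod_{k\ge1}\Big(1+\frac1{\sigma k^2}\Big)=\frac{\sinh(\pi/\sqrt\sigma)}{\pi/\sqrt\sigma}.$$
Since $|\omega_j^{(r)}|\le|\omega_j^{(\infty)}|$ and $H_r(1)=0$, we also have $H_\infty(1)=0$.

### A. Absence of zeros

**Proposition 12.** *$H_\infty$ has no zeros in the open unit disk.*

*Proof:* Suppose that $H_\infty(e^{-s})=0$, where $\sigma s=X+iY$, $X>0$, and $|Y|\le\pi\sigma$. Put $a=\pi^2/(4\sigma)<0.42$.

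*Step 1: $|s|<a$.* The equation reads
$$1-\frac{e^s}\kappa=2\sum_{k\ge1}(-1)^{k+1}\frac{e^{-k^2(X+iY)}}{1+\sigma k^2}.\tag{13}$$
The right side has modulus at most $R=\pi^2e^{-X}/(3\sigma)<0.55$. Hence $|Y|\le\sigma\arcsin R\le3.5e^{-X}$. Also $X\le\sigma(\log\kappa+R)\le\pi^2/6+\pi^2e^{-X}/3$, so $X<2.1$.

Suppose that $|Y|\ge\pi/2$. Then $X<0.81$ and $\cos Y\le0$, so the real part of the right side of (13) is at most $1.29e^{-4X}/\sigma$. On the other hand,
$$\sigma\Big(1-\frac1\kappa\Big)=2\sum_{k\ge1}\frac{(-1)^{k+1}}{k^2+1/\sigma}\ge\frac{\pi^2}6-\frac2{\sigma+1}>1.35,$$
and $\sigma(e^{X/\sigma}-1)\le1.1X$. So (13) implies $1.35-1.1X\le1.29e^{-4X}$. This fails at $X=0$ and $X=0.81$, and by convexity it fails between them.

Thus $|Y|\le\min(\pi/2,\,3.5e^{-X})$. Treating $X\le1.8$ and $1.8<X<2.1$ separately gives $X^2+Y^2<6<(\pi^2/4)^2$, as required.

*Step 2: the theta transformation.* Put $p=a/s$, so that $|p|>1$. By conjugation we may assume $\varphi=\arg p\in[0,\pi/2)$. Poisson summation gives
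$$\frac d{du}H_\infty(e^{-u})=2\kappa\sqrt{\frac\pi{\sigma u}}\,e^{-u}\sum_{k=1,3,5,\dots}e^{-ak^2/u}.$$
We integrate along $u=a/(p+t)$ for $t\ge0$. Up to a nonzero factor, $H_\infty(e^{-s})$ equals
$$I_1+\sum_{k=3,5,\dots}e^{-(k^2-1)p}I_k,\qquad I_k=\int_0^\infty f(t)e^{-k^2t}dt,\quad f(t)=\Big(1+\frac tp\Big)^{-3/2}e^{-u}.\tag{14}$$
Since $|f|\le1$, the sum over $k\ge3$ has modulus at most $(\pi^2/8-1)e^{-8\cos\varphi}<0.24e^{-\cos\varphi}$.

Let $\psi=\varphi-\arg(p+t)\in[0,\varphi]$. Then
$$0\le\arg f=\tfrac32\psi+|u|\sin(\varphi-\psi)\le\tfrac32\psi+0.42\big(\tfrac\pi2-\psi\big)\le\tfrac{3\pi}4.$$
For $t\le1$ we have $\psi\le\pi/4$, and hence $\arg f\le\pi/2$.

Next, $|1+t/p|^2\le(1+t^2)(1+\cos\varphi)\le e^{t+\cos\varphi}$. Since $\operatorname{Re}(s/u)\ge1$, we have $|u-s/2|\le|s|/2$, so $\operatorname{Re}u\le0.21(1+\cos\varphi)$. Therefore
$$|I_1|\ge\operatorname{Re}(e^{-i\pi/4}I_1)\ge\frac{e^{-0.21-\cos\varphi}}{\sqrt2}\int_0^1e^{-7t/4}dt>0.26e^{-\cos\varphi}.$$
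So (14) is nonzero, a contradiction. ■

We pass to finite orders by Laguerre's argument on polar derivatives.

**Proposition 13.** *No $H_r$ has zeros in the open unit disk. If $1/H_r(z)=\sum_na_nz^n$, then $\sum_{n<N}|a_n|\le e^{C_7\sqrt N}$ with an absolute constant $C_7$.*

*Proof:* Let $P$ be a polynomial of degree at most $n$ without zeros in the open disk. For $|z|<1$,
$$\operatorname{Re}\frac{zP'(z)}{P(z)}=\sum_{P(\zeta)=0}\operatorname{Re}\frac z{z-\zeta}\le\frac n2.$$
So $P-zP'/n$ also has no zeros there.

Fix $0<\varrho<1$. For large $J$, the partial sum of $H_\infty(\varrho z)$ of degree $t_J$ has no zeros in the disk, by Proposition 12. Apply the preceding operation with $n=t_J,t_{J-1},\dots,t_r$. Each step removes the top term, and we obtain the zero-free polynomial
$$1-\sum_{j<r}\omega_j^{(\infty)}\prod_{l=r}^J\Big(1-\frac{t_j}{t_l}\Big)(\varrho z)^{t_j}.$$
By (2), it tends to $H_r(\varrho z)$ as $J\to\infty$. Since $\varrho$ is arbitrary, Hurwitz's theorem proves the first assertion.

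Now $\log(3/|H_r|)$ is positive and harmonic in the disk. Harnack's inequality gives $1/|H_r(z)|\le3^{2/(1-|z|)}$. Cauchy's estimate on $|z|=e^{-1/\sqrt N}$ gives the second assertion. ■

### B. Separation of signed sums

Proposition 13 limits how fast the state depends on the input. We must also show that the quantizer cannot be close to a tie along many different output histories at once. Put
$$\Delta_L(r)=\min\Big\{\Big|\sum_{n=0}^Le_na_n\Big|:\ 0\ne e\in\{-1,0,1\}^{L+1}\Big\}.$$

**Lemma 14.** *For each $r\ge2$ there is an integer $M$ such that $\Delta_L(r)\ge M^{-L}$ for all $L$. For each $L$, $\inf_{r\ge2}\Delta_L(r)>0$.*

*Proof:* Let $p$ be a prime dividing $\sigma$. It divides no $t_j$. By (12), $\operatorname{ord}_p\omega_0^{(r)}=-\nu$ with $\nu\ge m\operatorname{ord}_p\sigma\ge m\ge1$. For $j\ge1$,
$$\operatorname{ord}_p\omega_j^{(r)}\ge-m\operatorname{ord}_p\sigma-2m\ge-3\nu>-t_j\nu.$$
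The recursion $a_n=\sum_j\omega_j^{(r)}a_{n-t_j}$ now gives $\operatorname{ord}_pa_n=-n\nu$ by induction. These valuations are distinct, so none of the signed sums vanishes. If $M$ is a common denominator of the weights, then $a_n\in M^{-n}\mathbb Z$. This proves the first assertion.

As $r\to\infty$, $a_n$ tends to the $n$-th coefficient of $1/H_\infty$. That coefficient is a monic polynomial of degree $n$ in $\kappa$ with rational coefficients. Nesterenko [16] proved that $\pi$ and $e^{\pi\sqrt\sigma}$ are algebraically independent for every positive integer $\sigma$. If $\kappa$ were algebraic, then $e^{\pi/\sqrt\sigma}$, and hence its $\sigma$-th power, would be algebraic over $\mathbb Q(\pi)$. So $\kappa$ is transcendental, and $\Delta_L(r)$ has a positive limit. Together with the first assertion, this proves the second. ■

### C. The lower bound

The counting argument below is in the spirit of the proof that piecewise isometries have zero entropy [17].

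**Theorem 15.** *Let $K=1$, $\sigma\ge6$, and $\mu>0$. Let $q(x)$ be the output of (1) for the input $Ex$ and the quadratic filter of order $r\ge2$. Define*
$$\mathcal E(N,r)=\inf_{d,E,\Psi}\ \sup_{\|x\|_2\le\mu}\|x-\Psi(q(x))\|_2,$$
*where $E\in\mathbb R^{N\times d}$ ranges over all frames with rows of norm at most $1$, and $\Psi:\mathcal A^N\to\mathbb R^d$ over all maps.*

(i) *For each $r\ge2$ there is $C=C(r,\sigma,\mu,\delta)$ such that $\mathcal E(N,r)\ge e^{-C\sqrt{N\log N}}$ for all $N\ge2$.*

(ii) *For each $\epsilon>0$ there is $c=c(\epsilon,\sigma,\mu,\delta)>0$ such that $\mathcal E(N,r)\ge ce^{-\epsilon N}$ for all $N\ge2$ and $r\ge2$.*

*Proof:* Fix $L\ge1$ and a unit vector $x_0$, and consider the inputs $\xi x_0$ with $0\le\xi\le\mu$. The argument of $Q$ at time $n$ is
$$w_n(\xi)=\xi s_n-\sum_{k<n}a_{n-k}q_k,\qquad s_n=(H^{-1}Ex_0)_n.$$
By Proposition 13, $|s_n|\le S:=e^{C_7\sqrt N}$.

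Call a set of $\xi$ with given $q_1,\dots,q_n$ a *cell*. By induction, cells are intervals. At time $n$ a cell splits into at most two, and it splits only if $w_n$ vanishes somewhere on it.

Let $I$ be an interval of length less than $\delta\Delta_L(r)/S$ on which $q_1,\dots,q_{n_0}$ are constant. We claim that at each time $n$ with $n_0<n\le\min(n_0+L,N)$, at most one cell inside $I$ splits.

Indeed, suppose that $w_n(\xi)=w_n(\xi')=0$ at points of $I$ in different cells. Subtracting gives
$$\delta\Delta_L(r)\le\Big|\sum_{n_0<k<n}a_{n-k}(q_k-q_k')\Big|=|s_n|\,|\xi-\xi'|\le S|I|,$$
a contradiction. So after $L$ further steps, $I$ is divided into at most $L+1$ cells. One of them has length at least $|I|/(L+1)$.

Start with an interval of length $\min(\mu,\delta\Delta_L(r)/(2S))$ and repeat this selection $\lceil N/L\rceil$ times. On the final interval the whole word $q$ is constant. The worst-case error of any decoder is at least half the length of that interval, so
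$$\mathcal E(N,r)\ge\tfrac12\min\Big(\mu,\ \tfrac12\delta\Delta_L(r)e^{-C_7\sqrt N}\Big)(L+1)^{-\lceil N/L\rceil}.$$

For (i), take $L=\lceil\sqrt{N\log N}\rceil$ and use the first part of Lemma 14. For (ii), fix $L$ with $\log(L+1)/L\le\epsilon/2$ and use the second part. ■
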